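# THE EXACT PRICE OF MISSING MONITORING TIMES IN CURRENT STATUS CENSORING AT THE CUBE-ROOT RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many complete current status observations are $n$ observations worth if the monitoring time is recorded for only one of the two statuses? The answer is universal when the lifetime may have any distribution on $[0,1]$. Let the monitoring time be independent of the lifetime, and let its density equal, or lie in a slowly shrinking neighborhood of, a continuous positive density $p$. We prove that the minimax mean integrated squared error over all distribution functions is $\kappa(V/n)^{2/3}(\int p^{-2})^{1/3}(1+o(1))$. The number $V$ is explicit and depends only on the sampling scheme. The absolute constant $\kappa$ is defined by a variational problem and is not evaluated, but it cancels in all comparisons. In this asymptotic sense: (i) With a known monitoring density, right or left missing costs exactly a factor of three in sample size; (ii) With an unknown density and $m$ extra monitoring times, $m$ proportional to $n$, the data are worth $(3/n+2/m)^{-1}$ complete observations. We also find the sharp constant for shrinking first-order Sobolev neighborhoods of a distribution with a continuous positive density. Because of monotonicity, it is strictly smaller than Pinsker's constant for every Sobolev radius. One data-driven estimator, a theoretical construction, attains all these bounds.

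*MSC2020 subject classifications.* Primary 62G05, 62C20; secondary 62N01.

*Key words and phrases.* Adaptation, extra sample, missing data, monotonicity, Pinsker's constant, sharp minimax.

## 1. Introduction.

Under current status censoring (CSC), a lifetime $X$ is seen only through a monitoring time $Z$ and the status $\Delta:=I(X\le Z)$; see Groeneboom and Wellner (1992) and Groeneboom and Jongbloed (2014). Efromovich (2021) studied the right and left missing models, RMCSC and LMCSC, in which $Z$ is recorded only when $\Delta=1$ or only when $\Delta=0$. In these models the density $f^Z$ has to be known or learned from an extra sample of monitoring times.

For Sobolev classes, that paper expresses the mean integrated squared error (MISE) of estimating the cumulative distribution function (cdf) $F$ of $X$ through a coefficient of difficulty. The coefficient is $\int F(1-F)/f^Z$ for CSC and $\int F/f^Z$ for RMCSC. Their ratio is the factor by which missing inflates the required sample size. It depends on the unknown $F$ and can be any number larger than one.

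We ask what the factor is for a statistician who knows only that $F$ is a cdf. The minimax rate is then $n^{-2/3}$ with or without missing, so the question concerns sharp constants. The method of Pinsker (1980) cannot supply them. At this rate the least favorable perturbations have derivatives of order one, and Gaussian perturbations of that size destroy monotonicity. The same difficulty arises for the Sobolev class of order $\alpha=1$, and we solve both problems together.

EXAMPLE. A laboratory tests $n$ people for a lifelong antibody. It reports the number of tests, but files ages only for the positives. An epidemiologist can obtain the exact age distribution of the tested population, sample $m$ further ages from it, or ask the laboratory to file a random fraction of the negatives as well. Under the assumptions below and the asymptotic minimax criterion, the first remedy gives the equivalent of $n/3$ complete records. The second, with $m=n$, gives $n/5$. The third matches the first when one negative in five is filed.

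The following model covers all these possibilities.

ASSUMPTION 1. The variables $X$ and $Z$ are independent and take values in $[0,1]$. For each of $n$ independent subjects the status is observed. Given $(X,Z)$, the time $Z$ is recorded with a known probability $w_\Delta\in[0,1]$. In addition, either there is an independent extra sample of size $m=\lceil\tau n\rceil$ from $Z$, with $0\le\tau<\infty$, or $f^Z$ is known, which we write as $\tau=\infty$. The numbers $w_1,w_0,\tau$ are fixed, and at least two of them are positive.

CSC, RMCSC and LMCSC correspond to $(w_1,w_0)=(1,1)$, $(1,0)$ and $(0,1)$. Fix a sequence $\rho_n\to0$ with $n^{1/3}\rho_n\to\infty$.

ASSUMPTION 2. A density $p$ is continuous and positive on $[0,1]$, and $f^Z\in\mathcal P_n$. If $\tau=\infty$, then $\mathcal P_n:=\{p\}$. Otherwise $\mathcal P_n$ consists of all continuous densities with $\|f^Z-p\|_\infty\le\rho_n$.

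Let $\mathcal M$ be the class of all cdfs of distributions on $[0,1]$. For $\mathcal F\subset\mathcal M$ set
$$
\mathcal R_n(\mathcal F):=\inf_{\tilde F}\ \sup_{F\in\mathcal F,\ f^Z\in\mathcal P_n}\mathbb E\int_0^1(\tilde F-F)^2dx .
$$
The infimum is over all estimators, including those that know $\mathcal F$ and $p$. The next assumption is used only for local results.

ASSUMPTION 3. A pivotal cdf $F_0\in\mathcal M$ has a density $f_0$ that is continuous and positive on $(0,1)$.

For $0<Q<\infty$ define
$$
\mathcal F_n(F_0,Q):=\Big\{F\in\mathcal M:\ \|F-F_0\|_\infty\le\rho_n,\ F\text{ has a density},\ \int_0^1(F'-f_0)^2dx\le Q\Big\}.
$$
For $Q=\infty$ only the first restriction is kept.

We now review earlier work. Efromovich (2021, 2022) developed Pinsker-type theory for CSC, and Brunel and Comte (2009) obtained adaptive rates over smoothness classes. For monotone functions under global losses, Birgé (1987), Zhang (2002), Chatterjee, Guntuboyina and Sen (2015) and Shang (2026) give minimax bounds and risk bounds for isotonic estimators. These results identify rates but not the minimax constant. Missing CSC with an extra sample is a density ratio problem, for which Holzmann and Meister (2026) obtain optimal rates without smoothness of the two densities. Hoshino, Otsu and Toyabe (2026) compare variance bounds under missing censoring times in a model where event times are observed. We know of no sharp minimax constant in the literature for $\mathcal M$, even without missing.

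Several ideas are borrowed. Describing a sharp constant as the largest Bayes risk under moment restrictions follows Pinsker (1980) and Donoho and Johnstone (1998), and the rescaling is in the spirit of Donoho and Low (1992). In the first two papers the problem separates into coordinates. Monotonicity does not separate, so we work with long blocks in time and decouple them by the identity of Guo, Shamai and Verdú (2005). Our pilot estimator obeys a pointwise bound of the kind known for isotonic regression (Zhang (2002), Cator (2011)). The passage from local to global bounds resembles the blow-up method of Fonseca and Müller (1992). Selection on a reserved subsample is standard; see Wegkamp (2003).

Section 2 gives the lower bounds and compares them with Pinsker's. Oracle-estimators are constructed in Section 3 and the adaptive estimator in Section 4. Section 5 computes the price of missing, and Section 6 lists open questions. Proofs are in the Appendix. Throughout, $s:=\lceil\ln(n+3)\rceil$, $|I|$ is the length of $I$, $\|\cdot\|$ is the $L_2$-norm, and $C$ denotes constants that do not depend on $n$ or $F$.

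## 2. Lower minimax bounds.

The sampling scheme enters through one function $v$. For $0<c<1$ set
$$
r(c):=\frac{w_1-w_0}{w_1c+w_0(1-c)+\tau},\qquad
\frac1{v(c)}:=\frac{w_1}{c}+\frac{w_0}{1-c}-(w_1-w_0)r(c).\tag{2.1}
$$
With the convention $r=\tau r^2=0$ for $\tau=\infty$, we also have
$$
\frac1{v(c)}=w_1c\Big(\frac1c-r\Big)^2+w_0(1-c)\Big(\frac1{1-c}+r\Big)^2+\tau r^2>0.\tag{2.2}
$$
Introduce the weights
$$
b_1:=vw_1\Big(\frac1c-r\Big),\qquad b_0:=-vw_0\Big(\frac1{1-c}+r\Big),\qquad b_E:=-cb_1-(1-c)b_0 .
$$
They satisfy $b_1-b_0=1$ and $b_1\ge0\ge b_0$, and $b_E=-v\tau r$ if $\tau<\infty$. Therefore, for all $u$,
$$
b_1u+b_0(1-u)+b_E=u-c,\qquad \frac{b_1^2c}{w_1}+\frac{b_0^2(1-c)}{w_0}+\frac{b_E^2}{\tau}=v(c),\tag{2.3}
$$
where terms $0/0$ are omitted. The weights and $v$ are thus bounded rational functions of $c$, and we extend them to $[0,1]$ by continuity. Set
$$
V:=\int_0^1v(c)\,dc .
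$$

Monotonicity enters through the white noise model
$$
dY(t)=g(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le L.\tag{2.4}
$$
Let $B(\Pi,\sigma)$ be the Bayes risk of a prior $\Pi$ under the loss $\|\hat g-g\|^2$. Call $\Pi$ *pinned with slope $a$* if it is supported on finitely many nondecreasing Lipschitz functions with $g(0)=0$ and $g(L)=aL$. Its *energy* is $L^{-1}\mathbb E\int_0^L(g')^2dt$.

For $(a,e)$ in $\mathcal D:=\{a\ge0,\ e\ge a^2\}$, let $\Phi_\sigma(a,e)$ be the supremum of $B(\Pi,\sigma)/L$ over all $L>0$ and all pinned priors with slope $a$ and energy at most $e$. Define
$$
\Psi(q):=\Phi_1(1,1+q),\qquad \kappa:=\sup_{q\ge0}\Psi(q),\qquad P:=\big(3/(4\pi^2)\big)^{1/3}.
$$
Here $P$ is Pinsker's constant for smoothness one.

LEMMA 2.1. *We have $0<\kappa<\infty$. The function $\Psi$ is continuous and nondecreasing. The function $\Phi_\sigma$ is continuous and concave on $\mathcal D$, vanishes for $a=0$, and for $a>0$ satisfies*
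$$
\Phi_\sigma(a,e)=(\sigma^2a)^{2/3}\,\Psi(e/a^2-1).\tag{2.5}
$$
*There are absolute constants $c_1,c_2>0$ such that*
$$
\Psi(q)\le Pq^{1/3}\big(1-c_1e^{-c_2/q}\big)\quad\text{for all }q>0,\qquad\text{and}\qquad \lim_{q\to0}\frac{\Psi(q)}{Pq^{1/3}}=1.\tag{2.6}
$$

Write $\sigma_0^2(x):=v(F_0(x))/p(x)$, and introduce the local and global constants
$$
\mathcal C(F_0,Q):=\sup\Big\{\int_0^1(\sigma_0^2f_0)^{2/3}\,\Psi(q(x))\,dx:\ q(\cdot)\ge0,\ \int_0^1qf_0^2\,dx\le Q\Big\},\tag{2.7}
$$
$$
\mathcal C_*:=\kappa V^{2/3}\Big(\int_0^1p^{-2}dx\Big)^{1/3}.\tag{2.8}
$$
In particular, $\mathcal C(F_0,\infty)=\kappa\int(\sigma_0^2f_0)^{2/3}dx$.

THEOREM 2.1. *Let Assumptions 1 and 2 hold. Then*
$$
\liminf_{n\to\infty}n^{2/3}\mathcal R_n(\mathcal M)\ge\mathcal C_*.
$$
*If Assumption 3 also holds and $0<Q\le\infty$, then*
$$
\liminf_{n\to\infty}n^{2/3}\mathcal R_n(\mathcal F_n(F_0,Q))\ge\mathcal C(F_0,Q).
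$$

Three comments are in order. First, Section 4 shows that both bounds are attained. Second, the proof uses only cdfs with densities, so the global constant is the same if $X$ is required to be continuous. Third, the form of (2.8) has a simple cause. The local difficulty is $(v(F)F'/p)^{2/3}$, and $\int v(F)F'dx=V$ for every cdf with a density. Hence nature can move difficulty from place to place, while the sampling scheme fixes the total $V$. The least favorable pivot $F_*$ solves
$$
\int_0^{F_*(x)}v(c)\,dc=V\,\frac{\int_0^xp^{-2}(z)\,dz}{\int_0^1p^{-2}(z)\,dz}.\tag{2.9}
$$
For a known uniform monitoring density, this gives $F_*(x)=\sqrt x$ under RMCSC and $3F_*^2-2F_*^3=x$ under CSC.

Now let $d:=\int_0^1\sigma_0^2dx$. For $\tau=\infty$ and the three basic models, $d$ is the coefficient of difficulty of Efromovich (2021). The constant given there for $\alpha=1$ is $PQ^{1/3}d^{2/3}$.

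THEOREM 2.2. *Under Assumptions 1–3, for every $0<Q<\infty$,*
$$
\mathcal C(F_0,Q)<PQ^{1/3}d^{2/3}.
$$
*The ratio of the left side to the right side tends to $1$ as $Q\to0$ and to $0$ as $Q\to\infty$.*

REMARK 2.1. Take $\rho_n=1/s_n$, with the sequence $s_n$ of Efromovich (2021), and a fixed pivot whose density is continuous and positive on $[0,1]$. For $\alpha=1$, the class in Theorem 2.1 of that paper is contained in $\mathcal F_n(F_0,Q)$. By our Theorems 2.2 and 4.1, the case $\alpha=1$ must therefore be excluded from its lower bound. That class also imposes $|F'-f_0|\le1/s_n$, which alone shrinks the effective Sobolev radius to zero. Theorem 2.2 shows that removing this restriction does not restore the bound. The upper bounds of that paper and its results for $\alpha\ge2$ are not affected.

## 3. Oracle-estimators.

Consider a part of the data with $n'$ subjects and $m'$ extra times. For $i=0,1$, let the measure $M_i$ put mass $1/(n'w_i)$ at each recorded time with status $i$. Let $M_E$ put mass $1/m'$ at each extra time, and let $M_E(dx)=p(x)dx$ if $\tau=\infty$. Define
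$$
(N,D):=\begin{cases}(M_1,\ M_1+M_0),&w_1w_0>0,\\ (M_1,\ M_E),&w_0=0,\\ (M_E-M_0,\ M_E),&w_1=0,\end{cases}
$$
and
$$
K_c:=b_1(c)M_1+b_0(c)M_0+b_E(c)M_E .
$$
The means of $N$, $D$ and $K_c$ have densities $Ff^Z$, $f^Z$ and $(F-c)f^Z$, the last by (2.3).

Reserve a fraction $1/s$ of each sample for Section 4. Given an integer $J\ge2$, divide the rest into a *pilot part*, containing the fraction $1/J$, and a *main part*. Rounding of sample sizes plays no role.

The first step is a pilot estimator, computed from the pilot part. For an interval $I$, let $T(I)$ be the point of $[0,1]$ nearest to $N(I)/D(I)$, with $T(I):=0$ if $D(I)=0$. For $h_j:=2^j/n$, $j=0,\dots,\lceil\log_2n\rceil$, put
$$
T_j^-:=T([x-h_j,x]),\qquad T_j^+:=T([x,x+h_j]).
$$
If the corresponding interval leaves $[0,1]$, use $T_j^-:=0$ or $T_j^+:=1$ instead. Set $z_{-1}:=0$ and $z_j:=\operatorname{median}(z_{j-1},T_j^-,T_j^+)$. The pilot $\check F(x)$ is the last $z_j$.

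LEMMA 3.1. *Let Assumptions 1 and 2 hold, and set $\zeta:=n^{1/3}|\check F-F|$. For large $n$, we have $\mathbb E\int_0^1\zeta^{5/2}dx\le C_J$ uniformly over $F\in\mathcal M$ and $f^Z\in\mathcal P_n$.*

The second step is a nonlinear smoother. A *rule of length $L$* maps a linear functional $S$ to the function
$$
\delta[S]:=\frac{\sum_jg_j\exp\{\beta_j+\gamma S(g_j)\}}{\sum_j\exp\{\beta_j+\gamma S(g_j)\}},\tag{3.1}
$$
where the sums are finite and the $g_j$ are bounded functions on $[0,L]$. The rule is *rational* if $L$ is an integer, $\gamma$ and the $\beta_j$ are rational, and the $g_j$ are polynomials with rational coefficients.

Let $\ell(a,e)=\ell_0+\lambda a+\mu e$ be an affine function that is nonnegative on $\mathcal D$; this forces $\mu\ge0$. For nondecreasing $g$ set
$$
\operatorname{pen}(g):=\ell_0L+\lambda\,(g(L)-g(0))+\mu\int_0^L(g')^2dt .
$$
The last term is omitted if $\mu=0$. It is infinite if $\mu>0$ and $g$ is not absolutely continuous. The Cauchy–Schwarz inequality gives $\operatorname{pen}(g)\ge0$.

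LEMMA 3.2. *Let $0\le\sigma<\sigma_1$, $p_*>0$, $\varepsilon>0$, and let $\ell\ge\Phi_{\sigma_1}$ on $\mathcal D$. In model (2.4) set $S(\varphi):=p_*\int\varphi\,dY$. For every sufficiently large integer $L$ there is a rational rule of length $L$ such that*
$$
\mathbb E_g\|\delta[S]-g\|^2\le\operatorname{pen}(g)+\varepsilon L
$$
*for all nondecreasing $g:[0,L]\to[-L^2,L^2]$.*

The functions $g$ in this lemma are not pinned, and the penalty is additive over adjacent blocks. These two features allow us to match the lower bound.

The third step combines the first two. Take $\theta=(J,A,\delta)$, where $A$ is a positive integer and $\delta$ is a rational rule of length $L$. Let $x_k:=kLn^{-1/3}$ and $B_k:=[x_k,x_{k+1})$. For $B_k\subset[0,1]$, let $c_k$ be the average of $\check F$ over $B_k$. From the main part compute
$$
S_k(\varphi):=n^{2/3}\int_{B_k}\varphi\big(n^{1/3}(x-x_k)\big)\,K_{c_k}(dx),
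$$
$$
G(x):=c_k+n^{-1/3}\,\delta[S_k]\big(n^{1/3}(x-x_k)\big),\qquad x\in B_k.
$$
Outside these blocks put $G:=\check F$. Finally, let $\tilde F_\theta(x)$ be the point nearest to $G(x)$ in
$$
[0,1]\cap\big[\check F(x)-An^{-1/3},\ \check F(x)+An^{-1/3}\big].
$$

There are countably many triples, which we enumerate once and for all as $\theta_1,\theta_2,\dots$. Divide $[0,1]$ into equal intervals $E_1,\dots,E_s$. An oracle who knows $(F,f^Z)$ uses the best of the first $s$ estimators on each interval. Its MISE is
$$
\mathcal O_n(F,f^Z):=\sum_{i=1}^s\ \min_{j\le s}\ \mathbb E\int_{E_i}(\tilde F_{\theta_j}-F)^2dx .
$$

THEOREM 3.1. *Let Assumptions 1 and 2 hold. For any sequences $F_n\in\mathcal M$ and $f_n^Z\in\mathcal P_n$,*
$$
\limsup_{n\to\infty}n^{2/3}\mathcal O_n(F_n,f_n^Z)\le\mathcal C_* .
$$
*If Assumption 3 holds and $F_n\in\mathcal F_n(F_0,Q)$ with $0<Q\le\infty$, then $\mathcal C_*$ may be replaced by $\mathcal C(F_0,Q)$.*

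## 4. Adaptive estimation.

Compute $(N,D)$ from the reserved data. On each $E_i$, let $\hat F$ be the first among $\tilde F_{\theta_1},\dots,\tilde F_{\theta_s}$ that minimizes
$$
\operatorname{crit}_i(\tilde F):=\int_{E_i}\tilde F^2\,dD-2\int_{E_i}\tilde F\,dN .
$$
This estimator does not use $F_0$, $Q$ or $\rho_n$. It does not use $p$ unless $\tau=\infty$.

THEOREM 4.1. *Under Assumptions 1 and 2,*
$$
\mathcal R_n(\mathcal M)=\kappa\Big(\frac Vn\Big)^{2/3}\Big(\int_0^1p^{-2}dx\Big)^{1/3}(1+o(1)).\tag{4.1}
$$
*For every pivot satisfying Assumption 3 and every $0<Q\le\infty$,*
$$
\mathcal R_n(\mathcal F_n(F_0,Q))=\mathcal C(F_0,Q)\,n^{-2/3}(1+o(1)).\tag{4.2}
$$
*Over each of these classes, and over $f^Z\in\mathcal P_n$, the maximal MISE of $\hat F$ has the same asymptotics.*

If the estimate must itself be a cdf, it can be projected in $L_2$ onto the closed convex set $\mathcal M$. This does not increase the loss. The estimator is designed to prove attainability, and no claim is made about its small-sample behavior.

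## 5. The price of missing.

For complete CSC we have $v(c)=c(1-c)$ and $V=1/6$, whatever $\tau$ is. Say that a sampling scheme is *worth $n_*$ complete observations* if its minimax MISE over $\mathcal M$ is asymptotically equal to that of a CSC sample of size $\lfloor n_*\rfloor$ with monitoring density $p$.

COROLLARY 5.1. *Under Assumptions 1 and 2, a scheme is worth $n_*=n/(6V)$ complete observations, for every $p$. In particular:*

(i) *For RMCSC or LMCSC with a known monitoring density, $n_*=n/3$.*

(ii) *For RMCSC or LMCSC with an unknown density and an extra sample of size $m=\lceil\tau n\rceil$, $0<\tau<\infty$,*
$$
\frac1{n_*}\sim\frac3n+\frac2m .
$$

(iii) *With an unknown density, no extra sample and $w_1w_0>0$,*
$$
n_*=\frac{2w_1w_0}{w_1+w_0}\,n .
$$

Part (ii) tells how large an extra sample should be. If testing a subject costs $k_1$ and sampling a monitoring time costs $k_2$, the best fixed ratio for a given budget is $m/n=(2k_1/(3k_2))^{1/2}$. Part (iii) with $w_1=1$ and $w_0=1/5$ gives $n_*=n/3$, as stated in the Example.

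REMARK 5.1 (Optimal monitoring). By Jensen's inequality, the uniform density is the unique minimizer of (2.8) for every scheme. For a local class with $Q=\infty$, Hölder's inequality shows that the infimum of $\mathcal C(F_0,\infty)$ corresponds to $p\propto[v(F_0)f_0]^{2/5}$. This density may have to be approximated to meet Assumption 2. Both answers differ in general from the rule $p\propto[v(F_0)]^{1/2}$ found by Efromovich (2021) for smooth classes.

## 6. Possible extensions.

Three questions are left open. The first is the numerical evaluation of $\kappa$ and $\Psi$, together with a practical estimator attaining (4.1). The second concerns a monitoring density restricted to a fixed first-order Sobolev ball. For $\tau<\infty$ and $w_1\ne w_0$, our least favorable prior changes the derivative of $f^Z$ by an amount of order one, so the radius of that ball may enter the constant. The third is case-control sampling with known $\mathbb P(\Delta=1)$, which adds a linear restriction to the maximization that leads to (2.9).

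## Appendix: Proofs.

### A.1. Proof of Lemma 3.1.

Let $I\subset[0,1]$ be an interval with $|I|\ge1/n$. Put $m_I:=\int_If^Z$ and $F_I:=m_I^{-1}\int_IFf^Z$. Considering separately $D(I)\ge m_I/2$ and $D(I)<m_I/2$, we get
$$
|T(I)-F_I|\le2m_I^{-1}\big(|N(I)-F_ID(I)|+|D(I)-m_I|\big).
$$
Both differences on the right are combinations of centered binomial counts with coefficients $O(1/n)$. Hence
$$
\big(\mathbb E|T(I)-F_I|^4\big)^{1/4}\le C_J(n|I|)^{-1/2}.
$$

Fix $x\in(0,1)$ and regard $F$ as a cdf on the line. Let $\xi_j$ be the larger of the errors $|T(I)-F_I|$ for the two intervals of length $h_j$, counting an interval that leaves $[0,1]$ as having no error. By monotonicity,
$$
F(x-h_j)-\xi_j\le T_j^-\le F(x)+\xi_j,\qquad F(x)-\xi_j\le T_j^+\le F(x+h_j)+\xi_j .
$$
Since $z_j$ lies between $T_j^-$ and $T_j^+$,
$$
|z_j-F(x)|\le F(x+h_j)-F(x-h_j)+\xi_j .
$$
Also $\min(z_{j-1},T_j^+)\le z_j\le\max(z_{j-1},T_j^-)$, so $|z_j-F(x)|\le\max(|z_{j-1}-F(x)|,\xi_j)$. Thus for every $j$,
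$$
|\check F(x)-F(x)|\le2h_j\mathcal H(x)+\sum_{i\ge j}\xi_i,\qquad \mathcal H(x):=\sup_{h>0}\frac{F(x+h)-F(x-h)}{2h}\ge\frac12 .
$$
The sum has $L_4$-norm at most $C_J(nh_j)^{-1/2}$. If $\mathcal H(x)\le n$, choose $h_j$ within a factor of two of $(n\mathcal H^2(x))^{-1/3}$. This gives
$$
(\mathbb E\zeta^4(x))^{1/4}\le C_J\mathcal H^{1/3}(x),
$$
and the same bound is trivial if $\mathcal H(x)>n$. The Hardy–Littlewood inequality for the probability measure $dF$ states that $\{\mathcal H>t\}$ has Lebesgue measure at most $C/t$. Hence $\int_0^1\mathcal H^{5/6}dx\le C$, which proves the lemma. □

### A.2. A Bayes lower bound.

LEMMA A.1. *Let Assumptions 1–3 hold. Take finitely many disjoint closed intervals $I_i\subset(0,1)$ and pinned priors $\Pi_i$ with slope $1$, length $L_i$ and energy $1+q_i$. If $\sum_iq_i\int_{I_i}f_0^2<Q$, then*
$$
\liminf_{n\to\infty}n^{2/3}\mathcal R_n(\mathcal F_n(F_0,Q))\ge\sum_i\frac{B(\Pi_i,1)}{L_i}\int_{I_i}(\sigma_0^2f_0)^{2/3}dx .
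$$

PROOF. *Construction of the prior.* Starting from the left end of $I_i$, lay as many consecutive blocks $[y_k,y_{k+1}]$ as fit, where
$$
y_{k+1}:=y_k+L_ih_k,\qquad h_k:=\Big(\frac{\sigma_0^2(y_k)}{nf_0^2(y_k)}\Big)^{1/3}.
$$
Put $a_k:=(F_0(y_{k+1})-F_0(y_k))/L_i$. Uniformly in $k$,
$$
a_k\sim f_0(y_k)h_k,\qquad na_k^2h_k\sim\sigma_0^2(y_k),\qquad a_k^2\sim n^{-2/3}\big(\sigma_0^2(y_k)f_0(y_k)\big)^{2/3}.\tag{A.1}
$$
Draw independent functions $G_k$ from the corresponding priors, and on the $k$th block set
$$
F(x):=F_0(y_k)+a_kG_k\big((x-y_k)/h_k\big).
$$
Elsewhere set $F:=F_0$. Then $F$ is a cdf with a density, and $\|F-F_0\|_\infty=O(n^{-1/3})$. Let $f^Z$ be the density proportional to
$$
p\,[1-r(F_0)(F-F_0)].
$$
It equals $p$ if $\tau=\infty$, and in all cases it belongs to $\mathcal P_n$ for large $n$.

The integral $\int(F'-f_0)^2$ is a sum of $O(n^{1/3})$ independent terms, each of size $O(n^{-1/3})$. Its mean tends to $\sum_iq_i\int_{I_i}f_0^2<Q$. By Hoeffding's inequality, $F$ falls outside the class with probability at most $\exp(-n^{1/3}/C)$. Estimators may be assumed to take values in $[0,1]$, so it suffices to bound the Bayes risk from below.

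*Reduction to one block.* When $F$ is estimated on block $k$, reveal all $G_l$ with $l\ne k$. This can only reduce the Bayes risk. Let $g_1,g_2,\dots$ be the atoms of the prior $\Pi$ of $G_k$, with positive masses $\varpi_j$. Let $F_j$ be the corresponding cdfs, and put $u_j:=F_j-F_1$ and $c:=F_0(y_k)$. Then $\|u_j\|_\infty=O(n^{-1/3})$ and $\int|u_j|=O(n^{-2/3})$.

Write the likelihood ratio of atom $j$ to atom $1$, for one observation, as $1+\eta_j$. Changing the atom changes $\mathbb P(\Delta=1)$ and the normalizing constant of $f^Z$ by $O(n^{-2/3})$. Up to an additive $O(n^{-2/3})$, we therefore have
$$
\eta_j=\begin{cases}u_j(Z)\,[1/c-r(c)+o(1)]&\text{for a recorded time with status }1,\\ -u_j(Z)\,[1/(1-c)+r(c)+o(1)]&\text{for a recorded time with status }0,\\ -u_j(Z)\,[r(c)+o(1)]&\text{for an extra time},\\ 0&\text{for an unrecorded time}.\end{cases}
$$
Under atom $1$ these variables are centered and uniformly $o(1)$. Summing over all observations and using (2.2) and (A.1),
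$$
\sum\mathbb E_1\eta_j\eta_l=\frac{np(y_k)}{v(c)}\int u_ju_l\,dx+o(1)\longrightarrow\langle g_j-g_1,\ g_l-g_1\rangle .
$$
Let $\Lambda_j$ be the likelihood ratios of the whole sample. By Taylor's formula and the Lindeberg theorem, they converge jointly in distribution to the likelihood ratios of model (2.4) with $\sigma=1$.

In either experiment, the Bayes risk for estimating $G_k$ equals
$$
\mathbb E_1\,\frac{\sum_{j<l}\varpi_j\varpi_l\Lambda_j\Lambda_l\|g_j-g_l\|^2}{\sum_j\varpi_j\Lambda_j}.\tag{A.2}
$$
The ratio is a nonnegative continuous function of the $\Lambda_j$, so the lower limit of (A.2) is at least $B(\Pi,1)$. This holds along every sequence of blocks with prior $\Pi$ and of revealed values, and hence uniformly.

Block $k$ in $I_i$ thus contributes at least $a_k^2h_k(B(\Pi_i,1)-o(1))$. Its length is $L_ih_k$. By (A.1), the contributions form Riemann sums for the asserted bound. □

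### A.3. Proof of Lemma 2.1.

*Finiteness.* Apply Lemma A.1 to CSC with uniform $F_0$ and $p$, with $Q=\infty$ and the single interval $[1/4,3/4]$. Lemma 3.1 gives $\mathcal R_n(\mathcal M)\le Cn^{-2/3}$. Hence $B(\Pi,1)/L$ is bounded by an absolute constant over all pinned priors with slope $1$. So $\kappa<\infty$.

*Scaling.* The cases $a=0$ and $\sigma=0$ are trivial. Otherwise put $t_0:=(\sigma/a)^{2/3}$ and $g(t)=at_0\tilde g(t/t_0)$. Then $\tilde g$ has slope $1$ and is observed with noise level $1$. Passing from $\tilde g$ to $g$ multiplies the energy by $a^2$ and the risk per unit length by $(at_0)^2=(\sigma^2a)^{2/3}$. This is (2.5).

*Concavity.* Independent pinned priors can be placed end to end. The required vertical shifts are deterministic, so the Bayes risks add. Take priors admissible for $(a_1,e_1)$ and $(a_2,e_2)$, a number $t\in(0,1)$ and a large $L$. Fill a length $tL$ with copies of the first prior and a length $(1-t)L$ with copies of the second. Complete the two parts by linear pieces with slopes $a_1$ and $a_2$. The result is admissible for $t(a_1,e_1)+(1-t)(a_2,e_2)$. Letting $L\to\infty$ proves concavity.

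*The inequality in (2.6).* Let $\Pi$ have slope $1$ and energy at most $1+q$. By concatenation we may let $L\to\infty$ without changing $B(\Pi,1)/L$. The function $h(t):=g(t)-t$ extends continuously with period $L$, and $\mathbb E\|h'\|^2\le qL$.

Let $\Omega:=(6\pi q)^{1/3}$, and let the filter $\mathcal K$ multiply the Fourier coefficient at frequency $\omega\in(2\pi/L)\mathbb Z$ by $(1-|\omega|/\Omega)_+$. Pinsker's estimator is
$$
\hat g(t)=t+\mathcal Kh(t)+\xi(t),
$$
where $\xi$ is the filtered noise. Its squared bias is at most $\Omega^{-2}\|h'\|^2$, so
$$
L^{-1}\mathbb E\|\hat g-g\|^2\le\frac q{\Omega^2}+\frac\Omega{3\pi}+o(1)=\frac{\Omega}{2\pi}+o(1)=Pq^{1/3}+o(1).
$$

Now project $\hat g$ onto the closed convex cone of nondecreasing functions, which contains $g$. This reduces the loss by at least the squared distance from $\hat g$ to the cone. For any nondecreasing $g_*$ and $\eta:=1/\Omega$,
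$$
(\hat g(t)-\hat g(t+\eta))_+\le|\hat g-g_*|(t)+|\hat g-g_*|(t+\eta).
$$
The reduction is therefore at least $\frac14\int_0^{L-\eta}(\hat g(t)-\hat g(t+\eta))_+^2dt$.

The increment $\mathcal Kh(t+\eta)-\mathcal Kh(t)$ integrates to zero over a period and is bounded by $\eta^{1/2}\|h'\|$. Its average over $t\in[0,L-\eta]$ and over $\Pi$ is thus $O(L^{-1/2})$. The increment of $\xi$ is centered normal and independent of $h$. Its variance does not depend on $t$ and tends to $c_0\Omega$, where
$$
c_0:=\pi^{-1}\int_{-1}^1(1-|x|)^2(1-\cos x)\,dx .
$$
Let $\mathcal N$ be standard normal. Jensen's inequality and $L\to\infty$ give
$$
\Psi(q)\le\frac\Omega{2\pi}-\frac{c_0\Omega}4\,\mathbb E\big(\mathcal N-(6\pi c_0q)^{-1/2}\big)_+^2 .
$$
For $z\ge0$ we have $\mathbb E(\mathcal N-z)_+^2\ge\mathbb P(z+1<\mathcal N<z+2)\ge e^{-z^2}/C$. The inequality follows.

The function $\Psi$ is nondecreasing and concave, and $\Psi(0)=\Psi(0+)=0$. It is thus continuous. Since it is also bounded, (2.5) shows that $\Phi_\sigma$ is continuous on $\mathcal D$.

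*The limit in (2.6).* Fix $0<\Omega<(6\pi)^{1/3}$ and put $\omega_j:=\pi j/L$. Consider
$$
h(t):=\sum_{j\ge1}\vartheta_j(2/L)^{1/2}\sin(\omega_jt),
$$
where the $\vartheta_j$ are independent centered normal variables with variances $(\Omega/\omega_j-1)_+$. The sum is finite. As $L\to\infty$, we have $L^{-1}\mathbb E\|h'\|^2\to\Omega^3/(6\pi)<1$, and the Bayes risk per unit length is
$$
L^{-1}\sum_j(1-\omega_j/\Omega)_+\to\Omega/(2\pi).
$$

Fix a large $L$. Replace each $\vartheta_j$ by its conditional mean given a fine finite partition of the line. This does not increase the variances. By the integral form of (A.2) and Fatou's lemma, it lowers the Bayes risk by arbitrarily little. Now $h'$ is bounded, so the law of $at+h(t)$ is a pinned prior for all large $a$. Hence
$$
\liminf_{a\to\infty}\Phi_1(a,a^2+1)\ge(6\pi)^{1/3}/(2\pi)=P .
$$
By (2.5), $\Phi_1(a,a^2+1)=\Psi(q)/q^{1/3}$ with $q=a^{-2}$. This proves the limit and shows that $\kappa>0$. □

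### A.4. Proofs of Theorems 2.1 and 2.2.

By Lemma A.1, the local lower limit is at least $\int(\sigma_0^2f_0)^{2/3}\Psi(q)\,dx$ for every nonnegative step function $q$ with compact support in $(0,1)$ and $\int qf_0^2<Q$. Every $q$ allowed in (2.7) is an almost everywhere limit of such functions. To see this, truncate $q$, approximate it in $L_1(f_0^2dx)$, and multiply by a factor slightly less than one. Since $\Psi$ is bounded and continuous, dominated convergence gives the local bound.

The cdf $F_*$ in (2.9) satisfies Assumption 3, and $v(F_*)F_*'=Vp^{-2}/\int p^{-2}$. Hence $\mathcal C(F_*,\infty)=\mathcal C_*$. This gives the global bound and proves Theorem 2.1.

For Theorem 2.2, put $\lambda:=(P/3)(d/Q)^{2/3}$. Writing $y=qf_0^2$ in (2.7),
$$
\mathcal C(F_0,Q)\le\lambda Q+\int_0^1\max_{y\ge0}\Big[(\sigma_0^2f_0)^{2/3}\Psi(y/f_0^2)-\lambda y\Big]dx .
$$
For each $x\in(0,1)$ the maximum is attained. By (2.6), it is strictly smaller than $\max_{y\ge0}[P\sigma_0^{4/3}y^{1/3}-\lambda y]$, which is positive and is attained at $y=Q\sigma_0^2/d$. Substituting this larger maximum gives exactly $PQ^{1/3}d^{2/3}$. This proves the strict inequality.

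For $Q\to0$, use $q=Q\sigma_0^2/(df_0^2)$ in (2.7), and apply (2.6) with dominated convergence. For $Q\to\infty$, use $\mathcal C(F_0,Q)\le\mathcal C(F_0,\infty)<\infty$. □

### A.5. Proof of Lemma 3.2.

We use the following identity of Guo, Shamai and Verdú (2005). Let $\vartheta$ be a square integrable random vector, and let $Y_\gamma=\vartheta+\gamma^{-1/2}\mathcal N$ with an independent standard normal vector $\mathcal N$. Then the mutual information $\mathrm I$ satisfies
$$
\frac d{d\gamma}\mathrm I(\vartheta;Y_\gamma)=\frac12\,\mathbb E\|\vartheta-\mathbb E(\vartheta\mid Y_\gamma)\|^2.\tag{A.3}
$$
For a finitely supported prior, this applies to (2.4) after projection onto the span of the atoms.

Let $\mathcal G$ be the set of nondecreasing Lipschitz functions from $[0,L]$ to $[-L^2,L^2]$, with $L\ge2$. It is totally bounded in $L_2$ by Helly's theorem. First suppose that $\sigma>0$.

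*Step 1: pinning an arbitrary prior.* We claim that every finitely supported prior $\Pi$ on $\mathcal G$ satisfies
$$
B(\Pi,\sigma)\le\mathbb E\operatorname{pen}(g)+C\ln L,\tag{A.4}
$$
with $C$ independent of $L$ and $\Pi$.

Put $U=(U_0,U_1):=(\lfloor g(0)\rfloor,\lceil g(L)\rceil)$. Extend $g$ by linear pieces to a function $\bar g$ on $[-1,L+1]$ with end values $U_0$ and $U_1$. Let the side information $\Sigma$ consist of $U$ and an observation of $\bar g$ on the two added intervals, in independent white noise of level $\sigma_1$.

The pair $U$ takes at most $(2L^2+1)^2$ values. On each added interval, $\bar g$ is within $1$ of a constant determined by $U$. Therefore
$$
\mathrm I(g;\Sigma)\le2\ln(2L^2+1)+\sigma_1^{-2}.
$$

Let $Y_\gamma$ be the observation on $[0,L]$ with noise level $\gamma^{-1/2}$. Let $R(\gamma)$ and $R_\Sigma(\gamma)$ be the Bayes risks on $[0,L]$ without and with $\Sigma$. Both are nonincreasing in $\gamma$. Since $\Sigma$ and $Y_\gamma$ are independent given $g$,
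$$
\mathrm I(g;Y_\gamma)-\mathrm I(g;Y_\gamma\mid\Sigma)=\mathrm I(\Sigma;Y_\gamma)\in[0,\mathrm I(g;\Sigma)].
$$
Integrate (A.3) and its conditional version over $\gamma\in[\sigma_1^{-2},\sigma^{-2}]$. This gives
$$
(\sigma^{-2}-\sigma_1^{-2})\,\big[R(\sigma^{-2})-R_\Sigma(\sigma_1^{-2})\big]\le\int_{\sigma_1^{-2}}^{\sigma^{-2}}(R-R_\Sigma)\,d\gamma\le2\,\mathrm I(g;\Sigma).
$$

Given $U$, the function $\bar g-U_0$ has a pinned prior of length $L+2$. For $\gamma=\sigma_1^{-2}$, the pair $(Y_\gamma,\Sigma)$ amounts to $U$ and an observation of $\bar g$ on the whole extended interval. Since $\Phi_{\sigma_1}\le\ell$,
$$
\begin{aligned}
R_\Sigma(\sigma_1^{-2})&\le\mathbb E\Big[\ell_0(L+2)+\lambda(U_1-U_0)+\mu\int_{-1}^{L+1}(\bar g')^2dt\Big]\\
&\le\mathbb E\operatorname{pen}(g)+2(|\ell_0|+|\lambda|+\mu).
\end{aligned}
$$
As $R(\sigma^{-2})=B(\Pi,\sigma)$, (A.4) follows.

*Step 2: a finite game.* Partition $\mathcal G$ into finitely many cells of diameter at most $\eta$. In cell $j$ choose $g_j$ whose penalty is within $1$ of the infimum over that cell. Let $\Pi^*$ maximize the continuous function $B(\Pi,\sigma)-\mathbb E_\Pi\operatorname{pen}$ over priors on $\{g_j\}$. By (A.4), the maximum $\mathfrak m$ is at most $C\ln L$.

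Fix $j$, and let $\delta_t$ be the posterior mean under the mixture of $\Pi^*$ and the atom $g_j$ with weights $1-t$ and $t$. By maximality,
$$
\mathfrak m\ge(1-t)\,\mathfrak m+t\,\big[\mathbb E_{g_j}\|\delta_t-g_j\|^2-\operatorname{pen}(g_j)\big].
$$
So the bracket is at most $\mathfrak m$. Letting $t\to0$, the same holds for the posterior mean $\delta^*$ under $\Pi^*$, for every $j$. The rule $\delta^*$ has the form (3.1).

The loss of $\delta^*$ is bounded by $4L^5$ on $\mathcal G$. The laws of $Y$ under two functions in one cell are within $\eta/\sigma$ in total variation. For small $\eta$, the risk thus varies by at most $1$ on each cell. We obtain
$$
\mathbb E_g\|\delta^*-g\|^2\le\operatorname{pen}(g)+C\ln L+2,\qquad g\in\mathcal G.\tag{A.5}
$$

If $\sigma=0$, take a finite $1/2$-net $\{g_j\}$ of $\mathcal G$ and weights proportional to $\exp\{-t\|g-g_j\|^2\}$. This is a rule of the form (3.1). For large $t$ its loss is at most $2$ uniformly on $\mathcal G$, so (A.5) holds again.

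*Step 3: approximation.* A nondecreasing $g$ is the $L_2$-limit of its piecewise linear interpolants, which have the same end values and no larger energy. The risk is continuous in $g$, so (A.5) extends to all $g$ in the lemma.

The weights in (3.1) are Lipschitz functions of the exponents. Hence small changes of $\gamma$, of the $\beta_j$, and of the $g_j$ in $L_2$ change the risk by a uniformly small amount over bounded sets of $g$. A rational rule therefore satisfies (A.5) with $3$ in place of $2$. Finally, $C\ln L+3\le\varepsilon L$ for large $L$. □

### A.6. Proof of Theorem 3.1.

*Step 1: limits.* It suffices to prove the bound along a further subsequence of any given subsequence. We may thus assume that $F_n$ converges weakly to some $F_\infty\in\mathcal M$. Let $\nu:=dF_\infty$, let $a(x)$ be the almost everywhere derivative of $F_\infty$, and put $\sigma^2(x):=v(F_\infty(x))/p(x)$.

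If there is no Sobolev restriction, set
$$
H(x):=\kappa\,(\sigma^2(x)a(x))^{2/3}.
$$
The function $v(F_\infty)a$ is the almost everywhere derivative of the monotone function $x\mapsto\int_0^{F_\infty(x)}v$. Its integral is therefore at most $V$, and Hölder's inequality gives $\int H\le\mathcal C_*$. If $F_n\in\mathcal F_n(F_0,\infty)$, then $F_\infty=F_0$ and $\int H=\mathcal C(F_0,\infty)$.

If $F_n\in\mathcal F_n(F_0,Q)$ with $Q<\infty$, then $a=f_0$. We may assume that the measures $(F_n'-f_0)^2dx$ converge weakly to a measure $\chi$ of mass at most $Q$. Since $F_n'-f_0\to0$ weakly in $L_2$, every closed interval $I\subset(0,1)$ satisfies
$$
\limsup_n\int_I(F_n')^2dx\le\chi(I)+\int_If_0^2dx.\tag{A.6}
$$
Let $\chi'$ be the density of the absolutely continuous part of $\chi$. In this case set $e:=f_0^2+\chi'$ and $H(x):=\Phi_{\sigma(x)}(a(x),e(x))$. By (2.5), $\int H\le\mathcal C(F_0,Q)$.

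In all cases it remains to show that $\limsup n^{2/3}\mathcal O_n\le\int H$.

*Step 2: a rule for a typical point.* Fix $J$, $A$ and $\varepsilon>0$. Put $\varrho:=(J/(J-1))^{2/3}$ and $\mathcal L_\theta:=n^{2/3}(\tilde F_\theta-F_n)^2$. The final truncation in the definition of $\tilde F_\theta$ gives
$$
\mathcal L_\theta\le\min\{4A^2,\ n^{2/3}(G-F_n)^2\}+4\zeta^2I(\zeta>A).\tag{A.7}
$$

Let $x\in(0,1)$ be a point where $F_\infty$ is differentiable and which is a Lebesgue point of $H$. In the Sobolev case, require also that $\chi$ has the finite derivative $\chi'(x)$ there. Almost every point qualifies.

Put $\bar\sigma^2:=\sigma^2(x)J/(J-1)$. A continuous concave function on a closed convex set is the infimum of its affine majorants. By Lemma 2.1, we can choose $\sigma_1>\bar\sigma$ and an affine $\ell\ge\Phi_{\sigma_1}$ with
$$
\ell(a(x),e(x))\le\varrho H(x)+\varepsilon .
$$
If there is no Sobolev restriction, we take a majorant of $a\mapsto\kappa(\sigma_1^2a)^{2/3}$. Then $\mu=0$, and all terms involving energy are omitted below.

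Apply Lemma 3.2 with noise level $\bar\sigma$, with $p_*=p(x)$ and with $L\ge4A^2/\varepsilon$. Let $\delta$ be the resulting rule and $\theta:=(J,A,\delta)$.

*Step 3: transfer to the data.* On the block $B_k$ define
$$
g_k(t):=n^{1/3}\big[F_n(x_k+tn^{-1/3})-c_k\big],\qquad0\le t\le L .
$$
Call the block *good* if $\sup|g_k|\le L^2$. We claim that for large $n$, every good block in a sufficiently small neighborhood of $x$ satisfies
$$
\mathbb E\big(\|\delta[S_k]-g_k\|^2\mid\text{pilot part}\big)\le\operatorname{pen}(g_k)+2\varepsilon L.\tag{A.8}
$$

Suppose not. Then there is a sequence of good blocks and values $c_k$ violating (A.8), with $n\to\infty$ and $x_k\to x$. Along it, $c_k\to F_\infty(x)$. By Helly's theorem we may assume that $g_k\to g$ in $L_2$.

Given the pilot part, $S_k(\varphi)$ has mean
$$
\int_0^L\varphi(t)g_k(t)f_n^Z(x_k+tn^{-1/3})\,dt\longrightarrow p(x)\int_0^L\varphi g\,dt .
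$$
After centering, it is a sum of independent terms bounded by $Cn^{-1/3}$. By (2.3), the covariance of $S_k(\varphi)$ and $S_k(\psi)$ tends to
$$
\frac J{J-1}\,p(x)\,v(F_\infty(x))\int_0^L\varphi\psi\,dt=p^2(x)\,\bar\sigma^2\int_0^L\varphi\psi\,dt .
$$
So the finitely many statistics used by $\delta$ converge in distribution to those of Lemma 3.2 with signal $g$. The loss is bounded and continuous. Hence the left side of (A.8) and the Gaussian risk at $g_k$ have the same limit. This contradicts Lemma 3.2 and proves (A.8).

For the other blocks, put $\Delta_k:=F_n(x_{k+1})-F_n(x_k)$. Then $\sup|g_k|\le n^{1/3}\Delta_k+|B_k|^{-1}\int_{B_k}\zeta$. By the choice of $L$,
$$
4A^2|B_k|\,I(B_k\text{ is not good})\le\varepsilon\Big(\Delta_k+\int_{B_k}\zeta\Big).\tag{A.9}
$$

*Step 4: summation.* Let $I$ be a short closed interval centered at $x$, whose endpoints are continuity points of $F_\infty$. The penalties are nonnegative and do not depend on $c_k$. By telescoping and (A.6),
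$$
\limsup_n\ n^{-1/3}\sum_{B_k\subset I}\operatorname{pen}(g_k)\le\ell_0|I|+\lambda\nu(I)+\mu\Big(\chi(I)+\int_If_0^2\Big).
$$
Divided by $|I|$, the right side tends to $\ell(a(x),e(x))$ as $I$ shrinks. For all sufficiently short $I$ it is thus at most $\varrho\int_IH+3\varepsilon|I|$. The two incomplete blocks at the ends of $I$ contribute $o(1)$ to the integral of the first term of (A.7). Combining (A.7)–(A.9), we get
$$
\mathbb E\int_I\mathcal L_\theta\le\varrho\int_IH+5\varepsilon|I|+\varepsilon\nu(I)+\mathbb E\int_I\big[\varepsilon\zeta+4\zeta^2I(\zeta>A)\big]+o(1).\tag{A.10}
$$

These intervals form a Vitali cover of almost all of $[0,1]$. Choose finitely many disjoint ones that leave uncovered a set of measure at most $\varepsilon/A^2$. Their triples share $J$ and $A$, and hence the pilot. For large $n$, all these triples are among $\theta_1,\dots,\theta_s$.

On each $E_i$ contained in a chosen interval, use the triple of that interval. The remaining $E_i$ have total length at most $\varepsilon/A^2+o(1)$. On them use any one of the chosen triples, together with (A.7). By (A.10) and Lemma 3.1,
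$$
\limsup_n n^{2/3}\mathcal O_n\le\varrho\int_0^1H\,dx+C_J\big(\varepsilon+A^{-1/2}\big).
$$
Let $\varepsilon\to0$, then $A\to\infty$, and then $J\to\infty$. □

### A.7. Proofs of Theorem 4.1 and Corollary 5.1.

Condition on the unreserved data, and put $d_{ij}^2:=\int_{E_i}(\tilde F_{\theta_j}-F)^2f^Zdx$. The difference $\operatorname{crit}_i(\tilde F_{\theta_j})-\operatorname{crit}_i(F)$ has mean $d_{ij}^2$. Its variance is at most $Cs\,d_{ij}^2/n$, because all the functions take values in $[0,1]$.

Let $\xi_i$ be the maximum over $j\le s$ of the absolute deviation of this difference from its mean, divided by $d_{ij}$, with $0/0:=0$. Then $\mathbb E\xi_i^2\le Cs^2/n$. If $\hat d_i$ is the value of $d_{ij}$ for the selected estimator, then for every $j\le s$,
$$
\hat d_i^2-\xi_i\hat d_i\le d_{ij}^2+\xi_id_{ij},\qquad\text{and hence}\qquad\hat d_i\le d_{ij}+\xi_i .
$$

The ratio of the largest to the smallest value of $f^Z$ on $E_i$ tends to $1$, uniformly in $i$ and $f^Z\in\mathcal P_n$. Minkowski's inequality therefore gives
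$$
\big(\mathbb E\|\hat F-F\|^2\big)^{1/2}\le(1+o(1))\,\mathcal O_n^{1/2}(F,f^Z)+C(s^3/n)^{1/2},
$$
uniformly over $\mathcal M\times\mathcal P_n$. Note that $s^3/n=o(n^{-2/3})$. Apply Theorem 3.1 to a sequence that nearly maximizes the MISE of $\hat F$ over the class in question. The resulting upper bounds match Theorem 2.1, which proves Theorem 4.1.

The formula $n_*=n/(6V)$ follows from (4.1). For RMCSC, (2.1) gives $v(c)=c+c^2/\tau$, so
$$
V=\frac12+\frac1{3\tau}.
$$
For LMCSC, replace $c$ by $1-c$. This yields (i) and (ii). For $\tau=0$, (2.1) gives $v(c)=c(1-c)[c/w_0+(1-c)/w_1]$, so
$$
V=\frac1{12}\Big(\frac1{w_0}+\frac1{w_1}\Big).
$$
This yields (iii). □
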